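\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\metric}{\mathsf{d}}
\newcommand{\AdvRisk}{\mathsf{AdvRisk}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Adversarially Robust PAC Learning\\ from a Single Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Diochnos, Mahloujifar
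and Mahmoody (2019) on PAC learning with error-region adversarial risk. For
concentrated input spaces of dimension $n$ and concept classes that contain close
pairs, the theorem makes three assertions. Resisting all evasion attacks of budget
$o(n)$ takes $2^{\Omega(n)}$ examples. Resisting budget $\Otilde(\sqrt n)$ takes
$n^{\omega(1)}$ examples. No number of examples is enough if the attacker can also
delete an inverse polynomial fraction of them.

We show that all three come from one attack. An adversary who may delete a
$1/(m+1)$ fraction of $m$ examples may delete nothing, so the sample complexity
bounds are the impossibility result at a very small deletion rate. The analysis of
the attack uses only Markov's inequality and the definition of the concentration
function. It keeps the original hypotheses and the original parameters
$\eps=0.9$, $\delta=0.49$.
\end{abstract}

\setcounter{tocdepth}{1}
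\tableofcontents

\section{Introduction}

A PAC learner \citep{Val84} receives $m$ random instances labeled by an unknown
concept $c$. With probability $1-\delta$, it must return a hypothesis $h$ that errs
on at most an $\eps$ fraction of fresh instances. The discovery of adversarial
examples \citep{Big13,Sze14} raised the question of what this guarantee costs when
an attacker can move each test instance $x$ to a nearby point $\widetilde x$.

\paragraph{Error-region adversarial risk.}
We count such an \emph{evasion} attack as successful when
$h(\widetilde x)\ne c(\widetilde x)$, following \citet{DMM18}. The corrupted-input
criterion $h(\widetilde x)\neq c(x)$ leads to a different theory
\citep{MHS19,HS26}, which we do not consider. For the error-region criterion,
\citet{DMM19} proved exponential and super-polynomial lower bounds on sample
complexity. They also ruled out learning under \emph{hybrid} attacks, which delete
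a few training examples before the evasion phase.

\paragraph{Known proofs.}
The only proof of their full theorem that we know of is the original one. It first
derives a lower bound on ordinary risk from two indistinguishable concepts. It
amplifies this risk with an expansion lemma quoted from \citet{MDM19}, and solves
for the sample size at a prescribed budget. A diagonal argument over budgets then
gives the exponential bound. Finally, the indistinguishability and amplification
steps are carried out a second time for hybrid attacks.

\citet{GKKW19,GKKW22} gave elementary lower bounds for monotone conjunctions, based
on a triangle inequality for adversarial risk. Their bounds apply at much smaller
budgets, but they use the structure of that class and do not treat poisoning.
Moreover, the triangle inequality can certify a risk of at most $1/2$, whereas the
theorem concerns $\eps=0.9$. We therefore ask:

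\begin{quote}
\emph{Can one elementary argument give the evasion bounds and the hybrid
impossibility together, in their full generality?}
\end{quote}

\subsection{Our Contribution}

We give such an argument. It consists of Lemma~\ref{lem:main} and two substitutions,
and it quotes no earlier result.

\paragraph{One attack for every sample size.}
We show that deletion rate $\lambda$ and evasion budget
$O(\sqrt{n\ln(1/\lambda)})$ defeat every learner, for all $\lambda$ from $1/2$ down
to an exponentially small value. We run the learner on two close concepts with the
same instances. By Markov's inequality, the attacker can usually afford to delete
every example on which the concepts differ. The two runs then return the same
hypothesis, and no hypothesis is robust for both concepts.

\paragraph{Evasion as a special case.}
Markov's inequality does not need the allowance $\lambda m$ to be large. It works
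equally well when $\lambda m<1$, and then the attack is pure evasion. So we put
$\lambda=1/(m+1)$ and read off a budget that defeats the given learner. This removes
the separate proof for evasion attacks. It also removes the diagonal argument,
because the budget is now an explicit function of $m$.

\begin{remark}[What is borrowed and what is new]
The ingredients are known. Two-concept lower bounds are classical
\citep{BEHW89}, as is their use with corrupted samples \citep{KL93,BEK02}. The idea
of deleting the disagreement region is taken from \citet{DMM19}. Our three sentences
on expansion are the standard complement argument \citep{Led01}, which
\citet[Theorem~3.2]{MDM19} applied to error regions. Our contribution is the
reduction of the whole theorem to one statement that is uniform in $\lambda$ and
$m$, and the direct proof of that statement.

This also settles two loose points in the original treatment of hybrid attacks.
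There, the number of deletions is bounded only in expectation; our attacker never
exceeds its allowance. That proof also asserts that one fixed target always leads to
large risk, although a learner that guesses between the two concepts is right half
the time; we prove failure probability $0.495$, which is all the theorem needs.
\end{remark}

\section{Defining Robust Learning under Evasion and Deletion}

\paragraph{Notation.}
For each $n$, a learning problem consists of a metric probability space
$(\X,\metric,D)$, a label set $\Y$, and a class $\cC$ of concepts $c\colon\X\to\Y$.
We suppress the index $n$. The \emph{$r$-expansion} of $\cS\subseteq\X$ is
\[
\cS_r=\{x\in\X : \metric(x,y)\le r \text{ for some } y\in\cS\}.
\]
As in the earlier work, the sets and maps that occur are taken to be measurable.
A learner uses $m=m(n)\ge1$ examples $(x,c(x))$, with instances drawn independently
from $D$. It may know $D$, toss coins, and output any function $h\colon\X\to\Y$.
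Our lower bounds thus hold for every hypothesis class, and for every class of
distributions that contains $D$.

\paragraph{Evasion attacks.}
An evasion attacker of budget $b$ knows $h$ and $c$ and moves the test instance by
distance at most $b$. Its best strategy is to move to a misclassified point whenever
one is within reach.

\begin{definition}[Error-region adversarial risk]
If $\cE=\{x: h(x)\ne c(x)\}$ is the error region of $h$, then
$\AdvRisk_b(h,c)=D(\cE_b)$.
\end{definition}

\paragraph{Hybrid attacks.}
A \emph{$(\lambda,b)$-attack} inspects the $m$ training examples and deletes at most
$\lambda m$ of them. The learner runs on the rest, and its output then faces an
evasion attack of budget $b$. If $\lambda m<1$, this is a pure evasion attack.

\begin{definition}[Robust PAC learning]
Fix $\eps=0.9$ and $\delta=0.49$. A learner \emph{withstands} $(\lambda,b)$-attacks
if, for every $c\in\cC$ and every such attack, its output $h$ satisfies
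\[
\Pr[\AdvRisk_b(h,c)>\eps]\le\delta .
\]
It is \emph{robust} against a family of attacks indexed by $n$ if this holds for all
sufficiently large $n$.
\end{definition}

Taking $\eps$ or $\delta$ smaller, or requiring success for every $n$ as
\citet{DMM19} do, only makes the learner's task harder.

\section{Lower Bounds for Evasion and Hybrid Attacks from One Lemma}

We begin with the two hypotheses of the theorem, one on the space and one on the
concepts.

\begin{definition}[Normal L\'evy families]\label{def:levy}
The \emph{concentration function} of $(\X,\metric,D)$ is
\[
\alpha(r)=\sup\{1-D(\cS_r) : D(\cS)\ge 1/2\}.
\]
The spaces form a \emph{normal L\'evy family} if
$\alpha(r)\le k_1e^{-k_2r^2/n}$ for all $n$ and $r$, with constants $k_1,k_2>0$.
\end{definition}

\begin{definition}[Close pairs]\label{def:close}
The class $\cC$ \emph{has close pairs} if there are constants $a,\kappa>0$ and
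$A\ge1$ with the following property. For all large $n$ and all
$p\in[2^{-\kappa n},1]$, some $c_1,c_2\in\cC$ have a disagreement region
$\Delta=\{x:c_1(x)\ne c_2(x)\}$ with $ap\le D(\Delta)\le Ap$.
\end{definition}

This is the original hypothesis that $\cC$ is $\Theta(p)$-close for all
$p\in[2^{-\Theta(n)},1]$, with the constants named.

\paragraph{Examples.}
Both conditions hold for half spaces under the standard Gaussian with
$\metric(x,y)=\sqrt n\,\|x-y\|_2$. They also hold for monotone conjunctions under
the uniform distribution on $\{0,1\}^n$ with the Hamming distance.

\begin{theorem}[{\citealp[Theorem~3.4]{DMM19}}]\label{thm:main}
Assume that the input spaces form a normal L\'evy family and that $\cC$ has close
pairs. Then, for $\eps=0.9$ and $\delta=0.49$:
\begin{enumerate}
\item \textsf{Evasion attacks.}
  \begin{enumerate}
  \item A learner that is robust against every evasion budget $b=o(n)$ uses
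  $m\ge2^{\Omega(n)}$ examples.
  \item A learner that is robust against every evasion budget $b=\Otilde(\sqrt n)$
  uses $m\ge n^{\omega(1)}$ examples.
  \end{enumerate}
\item \textsf{Hybrid attacks.} For every $\lambda\ge1/\mathrm{poly}(n)$ there is a
budget $b=\Otilde(\sqrt n)$ such that no learner, whatever its sample size, is robust
against $(\lambda,b)$-attacks.
\end{enumerate}
\end{theorem}

All three assertions are cases of the following lemma.

\begin{lemma}\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $K$ such that the
following holds for all large $n$. If
\[
2^{-\kappa n/2}\le\lambda\le\tfrac12
\qquad\text{and}\qquad
b=K\sqrt{n\ln(1/\lambda)},
\]
then no learner, with any number $m$ of examples, withstands $(\lambda,b)$-attacks.
\end{lemma}

We prove the lemma first and then deduce the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
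Take $c_1,c_2,\Delta$ from Definition~\ref{def:close} with $p=\lambda/(100A)$, which
is at least $2^{-\kappa n}$ for large $n$. Put $r=b/2$, so that
$\alpha(r)\le k_1\lambda^{k_2K^2/4}$. Since $\lambda\le1/2$, this is less than
$a\lambda/(200A)$ once $K$ is large enough in terms of $k_1,k_2,a,A$. Hence
\begin{equation}\label{eq:window}
2\alpha(r)<D(\Delta)\le\lambda/100 .
\end{equation}

\emph{Every hypothesis fails for $c_1$ or for $c_2$.}
At each point of $\Delta$, a hypothesis $h$ differs from $c_1$ or from $c_2$. So one
of its two error regions, call it $\cE$, has $D(\cE)\ge D(\Delta)/2>\alpha(r)$.
The $r$-expansion of $\X\setminus\cE_r$ avoids $\cE$, and thus leaves measure more
than $\alpha(r)$ uncovered. By the definition of $\alpha$, this forces
$D(\X\setminus\cE_r)<1/2$. Therefore $D(\cE_r)>1/2$, and
\[
D(\cE_b)\ge D\big((\cE_r)_r\big)\ge1-\alpha(r)>0.99 .
\]

\emph{The learner usually returns the same hypothesis for both.}
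Let $N$ be the number of training instances in $\Delta$. The attacker deletes these
examples if $N\le\lambda m$, and otherwise deletes nothing. Since
$\mathbb{E}N\le\lambda m/100$, Markov's inequality gives $\Pr[N\le\lambda m]\ge0.99$.
Run the experiment for the targets $c_1$ and $c_2$ with the same instances and the
same coins. Whenever $N\le\lambda m$, the two runs receive the same input and return
the same hypothesis, so one of them has adversarial risk above $0.99$. The two
failure probabilities therefore sum to at least $0.99$, and one of them is at least
$0.495>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Proving Part 1.}
Put $\lambda=1/(m+1)$, so that nothing can be deleted. By Lemma~\ref{lem:main}, for
every large $n$ with $m+1\le2^{\kappa n/2}$, the learner is defeated by pure evasion
with budget
\begin{equation}\label{eq:budget}
K\sqrt{n\ln(m+1)} .
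\end{equation}
If the bound in (a) fails, then $\ln(m+1)=o(n)$ along an infinite set of $n$, and
there \eqref{eq:budget} is $o(n)$. If the bound in (b) fails, then
$\ln(m+1)=O(\log n)$ along an infinite set of $n$, and there \eqref{eq:budget} is
$O(\sqrt{n\log n})$. In either case, the attacker that uses this budget on that set,
and budget $0$ elsewhere, defeats the learner for infinitely many $n$.

\smallskip\noindent\textbf{Proving Part 2.}
Let $s\ge1$ be a constant with $\lambda\ge n^{-s}$ for large $n$. Apply
Lemma~\ref{lem:main} with deletion rate $n^{-s}$. Its budget is
$K\sqrt{sn\ln n}=\Otilde(\sqrt n)$.
\end{proof}

\section{Extensions}

The proof of Theorem~\ref{thm:main} is complete. In this section we recover the
quantitative form and the two extensions given by \citet{DMM19}, and we show that
the short argument is tight up to constants in the exponent.

\paragraph{Lower bound for a prescribed budget.}
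Let $n$ be large. If a learner withstands evasion budget $b$, then either
$m+1>2^{\kappa n/2}$ or $b$ is smaller than \eqref{eq:budget}. That is,
\begin{equation}\label{eq:quant}
m+1>\min\big\{2^{\kappa n/2},\ e^{b^2/(K^2n)}\big\}.
\end{equation}
For $b=\rho n$ with $\rho=o(1)$, this is the $2^{\Omega(\rho^2n)}$ bound of their
Lemma~3.5.

\paragraph{Extension to randomized predictors.}
Suppose that $h$ tosses coins after $\widetilde x$ is chosen. Following
\citet{DMM19}, replace the error region by $\{x:\Pr[h(x)\ne c(x)]\ge1/2\}$. The two
regions for $c_1$ and $c_2$ still cover $\Delta$, which is the only property we used.
So more than $0.99$ of the instances can be moved to points where $h$ errs with
probability at least $1/2$, and the theorem holds with $\eps=\delta=0.49$.

\paragraph{Extension to typical concepts.}
Suppose that the pair in Definition~\ref{def:close} can be drawn at random so that
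$c_1$ and $c_2$ each have a given distribution $\mu$ on $\cC$. For a fixed learner,
the proof of Lemma~\ref{lem:main} finds a target on which it is defeated in
\emph{every} pair satisfying \eqref{eq:window}. By the union bound, such targets have
$\mu$-measure at least $1/2$. This is their Claim~4.2, by the same last step.

\paragraph{Tightness.}
Give $\mathbb{R}^n$ the standard Gaussian measure and the metric
$\sqrt n\,\|x-y\|_2$. The Gaussian concentration inequality states that
$\alpha(r)\le e^{-r^2/(2n)}$ for this space \citep{Led01}. Define
$-\infty=t_0<t_1<\dots<t_n$ by $\Pr[x_1>t_j]=2^{-j}$. Let $\cC$ consist of the zero
function and the indicators of the slabs $\{x:t_{j-1}<x_1\le t_j\}$ for
$1\le j\le n$. Slab $j$ has measure $2^{-j}$, so $\cC$ has close pairs.

\begin{claim}\label{clm:tight}
For this problem and any $b\ge0$, let $q=\frac12\Pr[x_1>b/\sqrt n]$. Some learner
withstands $(q/2,b)$-attacks with $m=\lceil10/q\rceil=2^{O(1+b^2/n)}$ examples.
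\end{claim}

\begin{proof}
The estimate of $m$ follows by integrating the Gaussian density over
$[b/\sqrt n,\,b/\sqrt n+1]$. If the learner sees a positive example, it outputs the
indicator of the slab containing it. Otherwise it outputs zero. It is exactly right
unless the target is some slab $j$ and no positive example reaches it.

If $t_{j-1}\ge b/\sqrt n$, only points with $x_1>0$ can be moved into the slab, so
even the zero hypothesis has adversarial risk at most $1/2$. Otherwise the slab has
measure $\frac12\Pr[x_1>t_{j-1}]\ge q$. The number $N$ of positive examples then has
mean $\nu\ge qm\ge10$ and variance at most $\nu$. All of them can be deleted only if
$N\le qm/2\le\nu/2$. By Chebyshev's inequality, this has probability at most
$4/\nu\le0.4<\delta$.
\end{proof}

By \eqref{eq:quant}, every budget $\omega(\sqrt{n\log n})$ forces super-polynomial
sample complexity on every problem covered by Theorem~\ref{thm:main}. By
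Claim~\ref{clm:tight}, no budget $O(\sqrt{n\log n})$ does so on all of them. The
claim also shows that no single $o(n)$ budget forces $2^{\Omega(n)}$ examples in
general. In Part~1(a) the budget must therefore depend on the learner, as it does in
\eqref{eq:budget}.

\section{Conclusion and Open Questions}

The evasion bounds and the hybrid impossibility have a common cause, namely a pair of
concepts satisfying \eqref{eq:window}. Their disagreement region is small enough to
be kept out of the training set, yet any half of it can be reached from almost every
test instance. Whether it is kept out by deletion or by chance makes no difference to
the proof.

\paragraph{Open questions.}
\citet{DMM19} asked at which budget the sample complexity becomes super-polynomial.
Under the hypotheses of the theorem alone, the answer is $\sqrt{n\log n}$. Particular
classes can become hard much earlier. For monotone conjunctions under the uniform
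distribution, with small $\eps$ and $\delta$, the threshold is $\log n$
\citep{GKKW19}. We leave open which properties of a concept class determine its own
threshold, and whether a two-concept argument is enough to locate it for natural
classes.

\end{document}
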